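Claude

*Autonomous unpublished manuscript*

Research Article

# Optimal Deterministic Complexity of the Hierarchical Double Net for Nonexpansive Semigroups with Self-Adjoint Strongly Positive Operators

We determine how many evaluations a deterministic method needs to compute Zhu's implicit double net $x_{s,t}$ for hierarchical variational inequalities. Suppose that the strongly positive operators $A\ge I$ and $B$ are self-adjoint, that $\dim H\ge5$, that $0<s\le 1/(2\|A\|)$ and $0<t\le 1/(2\|B\|)$, and that $\|x_{s,t}\|\le1$. Let $d_1\le d_2\le\cdots$ be the min-max values of $s(A-I)+st(B-\gamma\rho I)$, and put $h=\max_k\min\{k,1/d_k\}$. Accuracy $\varepsilon\le1/2$ can be reached with $O(h\log(1/(\varepsilon hd_1)))$ evaluations of the mapping that defines the net. This is optimal in the worst case, up to a factor depending only on $\|A\|$, even if each evaluation reveals an entire orbit of the semigroup. When the spectrum of $A$ starts at $1$, it follows that Banach's iteration has the optimal order exactly when $1$ lies in the essential spectrum of $A$.

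## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping is nonexpansive if it is $1$-Lipschitz, and is a $\rho$-contraction if it is $\rho$-Lipschitz with $\rho<1$. We write $\mathrm{VI}(K,\varphi)$ for the set of $x\in K$ such that $\langle\varphi(x),y-x\rangle\ge0$ for all $y\in K$.

Let $S:C\to C$ be nonexpansive, let $f:C\to H$ be a $\rho$-contraction, and let $F$ be the common fixed point set of a nonexpansive semigroup $\{T(\nu)\}_{\nu\ge0}$ on $C$. Let $A,B$ be bounded self-adjoint operators and $\gamma$ a constant with

$$A\ge\tilde\lambda I,\qquad \tilde\lambda\ge1,\qquad B\ge\tilde\gamma I,\qquad 0<\gamma\rho<\tilde\gamma. \tag{1}$$

Zhu [1] considered the problem of finding $x^*\in\mathrm{VI}(\Omega,A-\gamma f-(I-B)S)$, where $\Omega=\mathrm{VI}(F,A-S)\neq\emptyset$; for its background see [2–5]. With $G_t=t\gamma f+(I-tB)S$, the double net $x_{s,t}$ consists of the fixed points of

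$$W_{s,t}x=P_C\big[sG_tx+(I-sA)\sigma x\big],\qquad \sigma x=\frac1{\lambda_s}\int_0^{\lambda_s}T(\nu)x\,d\nu. \tag{2}$$

The theorem of [1], whose proof takes $\lambda_s\to\infty$, states that $\lim_{t\to0}\lim_{s\to0}x_{s,t}=x^*$. For nets of this kind the joint limit need not exist [6].

Each point $x_{s,t}$ is obtained in [1] from Banach's principle, with contraction constant $1-(\tilde\lambda-1)s-(\tilde\gamma-\gamma\rho)st$. Only for $\tilde\lambda=1$ can $\Omega$ have more than one point, and then this constant gives a bound of order $(st)^{-1}\log(1/\varepsilon)$ on the number of iterations. We ask how far this cost can be reduced.

For general $q$-contractions in large dimension, Banach's iteration has the optimal order [7–9]. In $\mathbb R^n$, $O(n\log(1/(\varepsilon(1-q))))$ evaluations suffice [10]. In convex minimization, Bubeck and Lee [11] obtain the better of the gradient and cutting plane rates up to a logarithm. For problems with a low-dimensional block, the two methods are nested in [12], so that their costs multiply, and accurate inner solutions are avoided in [13]. For linear systems, isolated small eigenvalues are known to delay the conjugate gradient method only mildly [14]. We know of no published matching bounds for a nonlinear fixed point problem with a prescribed spectrum.

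In this paper we prove such bounds in terms of the operator

$$D_t=A-I+t(B-\gamma\rho I) \tag{3}$$

and the spectral quantity $\mathcal N$ defined in (5). Assume $\dim H\ge5$, $s\le1/(2\|A\|)$, $t\le1/(2\|B\|)$, and $\|x_{s,t}\|\le1$. For deterministic methods, the optimal number of semigroup orbits is then of order $\mathcal N(sD_t,\varepsilon)$. If the semigroup is known, the optimal number of values of $S$ and $f$ is of order $\mathcal N(D_t,\varepsilon)$. The constants depend only on $\|A\|$. As a special case we obtain the order of complexity of Euclidean $q$-contractions for all $n\ge5$ and $q\in[1/2,1)$.

Our algorithm builds on the center of gravity method [15], the quadratic localization of [11, 16], and an argument of Maurey [17]. The lower bound starts from the nested cubes of Nemirovsky and Yudin [15], and replaces the smoothing of a maximum used in [18] by a nonsymmetric one. The passage to semigroups doubles the dimension, as suggested by the leapfrog lemma; see [19].

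## 2. Preliminaries

The metric projection $P_C$ satisfies

$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle. \tag{4}$$

A nonexpansive semigroup on $C$ is a family of nonexpansive self-mappings with $T(0)=I$, $T(\nu+\nu')=T(\nu)T(\nu')$, and continuous orbits. The symbol $\Delta$ denotes the difference between the values of a quantity at two points. We use the standard bound $(2\pi e/k)^{k/2}$ for the volume of the unit ball of $\mathbb R^k$.

For a positive self-adjoint operator $D$, write $\|x\|_D^2=\langle Dx,x\rangle$, so that $\|Dx\|\le\|D\|^{1/2}\|x\|_D$. The compression of an operator to a subspace $E$ is indicated by a subscript, as in $D_E=P_ED|_E$. For bounded, self-adjoint, strongly positive $D$, integers $1\le k\le\dim H$, and $0<\varepsilon\le1/2$, put

$$
\begin{gathered}
d_k(D)=\min\Big\{1,\ \inf_{\dim E=k}\|D_E\|\Big\},\qquad h(D)=\max_k\min\Big\{k,\frac1{d_k(D)}\Big\},\\
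\mathcal N(D,\varepsilon)=h(D)\log\frac1{\varepsilon\,h(D)\,d_1(D)}.
\end{gathered}\tag{5}
$$

The maximum exists because its terms are nonincreasing for $k\ge1/d_1$. Moreover, $1\le h\le\min\{1/d_1,\dim H\}$.

Let $\mathcal V(D)$ be the class of mappings $V:H\to H$ such that

$$\|Vx-Vy\|^2+\|Vx-Vy\|_D^2\le\|x-y\|^2,\qquad x,y\in H. \tag{6}$$

Its members are contractions, and it is invariant under conjugation by translations and dilations.

The proofs use three results from convex geometry and one spectral fact.

**Lemma 1** (Prékopa–Leindler; see [20]). *If nonnegative integrable functions on $\mathbb R^k$ satisfy $f_0((u+u')/2)^2\ge f_1(u)f_2(u')$ for all $u,u'$, then $(\int f_0)^2\ge\int f_1\int f_2$.*

**Lemma 2** (Grünbaum's inequality; see [21]). *For a log-concave probability density on $\mathbb R^k$, every closed half-space containing the mean has probability at least $1/e$.*

**Lemma 3** (see [22, 23]). *If $v_1,\dots,v_n$ span $\mathbb R^k$ and $\|v_i\|\le1$, then $\{u:|\langle v_i,u\rangle|\le w\text{ for all }i\}$ has volume at least $(2w)^k(k/n)^{k/2}$.*

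Indeed, by Vaaler's theorem the $k$-dimensional central sections of $[-w,w]^n$ have volume at least $(2w)^k$. The map $u\mapsto(\langle v_i,u\rangle)_i$ has Jacobian at most $(n/k)^{k/2}$.

**Lemma 4.** *Let $h=h(D)$ and $d_1=d_1(D)$.*

*(a) There is a subspace $E$ of dimension $\lfloor h\rfloor$ such that $\|x\|_D^2\ge h^{-1}\|P_{E^\perp}x\|^2$ for all $x$.*

*(b) Let $\dim H\ge5$ and $\Lambda\ge\max\{1,\|D\|\}$. There are an integer $k$ with $h/6\le k\le h$ and $2k+3\le\dim H$, and a subspace $E$ of dimension $k+1$, such that $D_E\le2\Lambda\,\mathrm{diag}(d_1,1/k,\dots,1/k)$ in some orthonormal basis.*

*Proof.* (a) If the spectral subspace of $[0,1/h)$ had dimension at least $j=\lfloor h\rfloor+1$, then $d_j<1/h$, contrary to the definition of $h$. Take any $E$ of dimension $\lfloor h\rfloor$ containing this subspace.

(b) If $h\le6$, take $k=1$ and any plane containing a unit vector $u$ with $\|u\|_D^2\le2\Lambda d_1$. If $h>6$, take $k=\lfloor(\lceil h\rceil-3)/2\rfloor$. Since $d_{\lceil h\rceil}\le1/h<1$, the spectral subspace of $[0,2/h]$ has dimension at least $\lceil h\rceil$. Choose $E$ inside it so that $E$ contains a unit vector from the spectral subspace of $[0,2d_1]$. In both cases, diagonalize $D_E$. $\square$

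## 3. Main Results

We first specify the computational task.

**Problem 1.** Fix self-adjoint $A,B$ and constants $\gamma,\rho$ satisfying (1). Fix any $\lambda_s>0$ and

$$0\le s\le\frac1{2\|A\|},\qquad 0\le t\le\frac1{2\|B\|},\qquad 0<\varepsilon\le\frac12, \tag{7}$$

where $t=0$ is allowed only if $\tilde\lambda>1$. For $s=0$, let $x_{0,t}$ be the unique point of $\mathrm{VI}(F,A-G_t)$. This is the inner limit $x_t$ of [1], and $x_{0,0}=x^*$ when $\tilde\lambda>1$.

An *instance* is a choice of $C,\{T(\nu)\},S,f$ with $\Omega\ne\emptyset$ and $\|x_{s,t}\|\le1$. A *method* knows $C$, chooses evaluation points deterministically and adaptively, and must return a point within $\varepsilon$ of $x_{s,t}$ on every instance. Only evaluations are counted, in one of two ways.

- $N_T$ is the least worst-case number of evaluations when $S$ and $f$ are known, and an evaluation at $x$ returns the whole orbit $\nu\mapsto T(\nu)x$.
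- $N_S$ is the least worst-case number of evaluations when the semigroup is known, and an evaluation at $x$ returns $(Sx,f(x))$.

Both tasks reduce to the class (6). For $w\in H$ and $x,x'\in C$, put

$$a=\|w\|^2,\qquad b_1=\|w\|^2_{A-I},\qquad b_2=t\|w\|^2_{B-\gamma\rho I},\qquad r=\|x-x'\|.$$

We have $0\le I-sA\le(1-s)I$ and $0\le I-tB\le(1-t\gamma\rho)I$. Together with the Cauchy–Schwarz inequality, these give

$$
\begin{aligned}
\|(I-sA)w\|&\le(1-s)^{1/2}\big((1-s)a-sb_1\big)^{1/2},\\
\langle G_tx-G_tx',w\rangle&\le r\big(\|(I-tB)w\|+t\gamma\rho\|w\|\big)\le r(a-b_2)^{1/2}.
\end{aligned}\tag{8}
$$

Let $s>0$, $w=W_{s,t}x-W_{s,t}x'$, and $b=s(b_1+b_2)$. By (4), (8), and Cauchy–Schwarz, $a\le r(a-b)^{1/2}$. Since $(a+b)(a-b)\le a^2$, we get $a+b\le r^2$. Thus

$$W_{s,t}P_C\in\mathcal V(sD_t). \tag{9}$$

Next, for $s>0$ let $Vx$ be the unique solution $y$ of $y=P_C[sG_tx+(I-sA)\sigma y]$. For $s=0$ let $Vx$ be the unique point of $\mathrm{VI}(F,A(\cdot)-G_tx)$. If the semigroup is known, one value $(Sx,f(x))$ determines $Vx$, and the fixed point of $V$ is $x_{s,t}$.

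Take $w=Vx-Vx'$. The first line of (8) gives $\|(I-sA)w\|\|w\|\le a-s(a+b_1/2)$. Hence (4), or the variational inequality when $s=0$, yields

$$a+b_1/2\le\langle G_tx-G_tx',w\rangle\le r(a-b_2)^{1/2}.$$

Since $(a+b_1+b_2)(a-b_2)\le(a+b_1/2)^2$, we conclude that

$$VP_C\in\mathcal V(D_t). \tag{10}$$

The following algorithm applies to any $V\in\mathcal V(D)$ whose fixed point $z^*$ satisfies $\|z^*\|\le1$.

**Algorithm 5.** Let $h=h(D)$, $k=\lfloor h\rfloor$, $\delta=1/(3h)$, and $m=256/\delta$. Take $E$ from Lemma 4(a), put $Q=P_{E^\perp}$ and $K=\{u\in E:\|u\|\le2\}$, and write $z=(u,y)\in E\times E^\perp$.

Given $x_1,\dots,x_n$, where $n\ge0$, put $r_i=x_i-Vx_i$. If some $r_i=0$, return $x_i$. Otherwise define

$$
\begin{gathered}
\psi_0(z)=\delta(2-\|Qz\|^2),\qquad \psi_i(z)=2\langle r_i,x_i-z\rangle-\tfrac14\|r_i\|^2-\delta\|Q(x_i-z)\|^2,\\
\Psi_n=\min_{0\le i\le n}\psi_i,\qquad g_n(u)=\max_y\Psi_n(u,y)=\Psi_n(u,y_n(u)),\\
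Z_n=\min_{\beta>0}\ \beta^{-m}\int_Ke^{\beta g_n(u)}\,du.
\end{gathered}\tag{11}
$$

Take the least minimizing $\beta$. Let $x_{n+1}$ be the mean of $(u,y_n(u))$ under the probability density proportional to $e^{\beta g_n}$ on $K$. After $N$ evaluations, return the point $z$ of least norm satisfying

$$\phi_i(z):=\|x_i-z\|^2-\|Vx_i-z\|^2-\|Vx_i-z\|_D^2\ge0,\qquad 1\le i\le N. \tag{12}$$

We check that these steps make sense. The function $\Psi_n(z)+\delta\|Qz\|^2$ is a minimum of finitely many affine functions. So $y_n(u)$ exists and is unique, $g_n$ is concave and continuous, and

$$
\begin{aligned}
\Psi_n(u,y)&\le g_n(u)-\delta\|y-y_n(u)\|^2,\\
g_n\Big(\frac{u+u'}2\Big)&\ge\frac{g_n(u)+g_n(u')}2+\frac\delta4\|y_n(u)-y_n(u')\|^2.
\end{aligned}\tag{13}
$$

In particular $y_n$ is continuous. Lemma 4(a) and the inequality $\|a-b\|^2\ge\frac13\|a\|^2-\frac12\|b\|^2$ give

$$\psi_i\ge\phi_i+\tfrac14\|r_i\|^2. \tag{14}$$

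By (6), $z^*$ belongs to the closed convex set (12). Hence $\Psi_n(z^*)>0$, and $g_n$ is positive on an open subset of $K$. The expression defining $Z_n$ therefore tends to infinity as $\beta\to0$ and as $\beta\to\infty$, so its minimum is attained.

**Theorem 6.** *There is an absolute constant $c_0$ with the following property. If $V\in\mathcal V(D)$, $\|z^*\|\le1$, $0<\varepsilon\le1/2$, and $N\ge c_0\mathcal N(D,\varepsilon)$, then Algorithm 5 returns a point within $\varepsilon$ of $z^*$.*

*Proof.* We may assume that no $r_i$ vanishes. We first show that $Z_{n+1}\le\frac45Z_n$. Write $g=g_n$, $r=r_{n+1}$, and $x_{n+1}=(\bar u,\bar y)$. Let $\mathbb P$ and $\mathbb E$ refer to the density used at this step.

Minimality of $\beta$ gives $\beta\mathbb Eg=m$. Let $u_0$ maximize $g$ on $K$, so that $\beta g(u_0)\ge m$. Concavity and the substitution $u\mapsto(u+u_0)/2$ give $\mathbb Ee^{\beta(g(u_0)-g)/2}\le2^k$. Therefore

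$$\mathbb P(\beta g<m/2)\le2^ke^{-m/4}\le1/20. \tag{15}$$

Put $Y(u)=\langle r,y_n(u)-\bar y\rangle$, so that $\mathbb EY=0$. By (13), for every real $\tau$,

$$\frac{\beta g(u)+\tau Y(u)}2+\frac{\beta g(u')-\tau Y(u')}2\le\beta g\Big(\frac{u+u'}2\Big)+\frac{\tau^2\|r\|^2}{4\beta\delta}.$$

Lemma 1 yields $\mathbb Ee^{\tau Y}\,\mathbb Ee^{-\tau Y}\le e^{\tau^2\|r\|^2/(2\beta\delta)}$. Expanding at $\tau=0$ gives $\mathbb EY^2\le\|r\|^2/(2\beta\delta)$. Thus, with probability at least $15/16$,

$$2|Y|\le\frac{8\|r\|}{\sqrt{2\beta\delta}}\le\frac{\|r\|^2}8+\frac m{4\beta}. \tag{16}$$

By Lemma 2 and (15), the conditions $\langle r,\bar u-u\rangle\le0$, $\beta g(u)\ge m/2$, and (16) hold together with probability at least $1/e-1/20-1/16>1/4$. For such $u$ and any $v\in E^\perp$,

$$\psi_{n+1}(u,y_n(u)+v)\le\frac m{4\beta}-\frac{\|r\|^2}8+2\|r\|\|v\|\le\frac m{4\beta}+8\|v\|^2.$$

If $\|v\|^2\le m/(64\beta)$, this is at most $3m/(8\beta)\le g(u)-4/\beta$. Otherwise (13) gives $\Psi_n(u,y_n(u)+v)\le g(u)-4/\beta$. So $\beta g_{n+1}\le\beta g-4$ with probability at least $1/4$. Since $g_{n+1}\le g$ everywhere, $Z_{n+1}\le(1-\frac14(1-e^{-4}))Z_n\le\frac45Z_n$.

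Now suppose that the output is at distance more than $\varepsilon$ from $z^*$. Let $\bar z$ be the midpoint of the two points, and put $d=d_1(D)$. Then $\|\bar z\|\le1$. Since $\phi_i(z)+\|z\|_D^2$ is affine, $\phi_i(\bar z)\ge d\varepsilon^2/4$.

Put $w=\varepsilon\sqrt d/8$ and fix an orthonormal basis of $E$. Let $R$ consist of the $u\in E$ whose coordinates lie in $[-w,w]$ and which satisfy $|\langle r_i,u\rangle|\le w\|r_i\|$ for $i\le N$. For $u\in R$ we have $\|u\|\le1$, because $kd\le1$. Also $\psi_0(\bar z+u)\ge\delta\ge d\varepsilon^2/8$, and by (14),

$$\psi_i(\bar z+u)\ge\tfrac14d\varepsilon^2+\tfrac14\|r_i\|^2-2w\|r_i\|\ge\tfrac18d\varepsilon^2.$$

Hence $g_N\ge d\varepsilon^2/8$ on $P_E\bar z+R\subset K$. On the other hand, $g_0=2\delta$, and $\min_\beta\beta^{-m}e^{\beta a}=(ea/m)^m$ for $a>0$. Applying Lemma 3 to $R$, we obtain

$$N\log\frac54\le\log\frac{Z_0}{Z_N}\le m\log\frac{16}{3hd\varepsilon^2}+\frac k2\log\frac{128\pi e}{kd\varepsilon^2}+\frac k2\log\Big(1+\frac Nk\Big).$$

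The last term is at most $N/10+k/2$. Since $m=768h$, $h/2\le k\le h$, and $hd\le1$, this forces $N<c_0\mathcal N(D,\varepsilon)$ for an absolute constant $c_0$. $\square$

We turn to lower bounds. The first shows that a contraction gap of order $1/k$ already makes a $k$-dimensional problem hard at every scale.

**Theorem 7.** *Let $k,m\ge1$ be integers and let $q_k=(1+2^{-27}/k)^{-1}$. Suppose that a deterministic rule selects $mk$ points of $\mathbb R^k$, each depending on the values of an unknown mapping $U$ at the earlier points. Then there is a $q_k$-contraction $U$ whose fixed point $y^*$ satisfies $\|y^*\|\le1/2$ and is at distance at least $2^{-8m}$ from every selected point.*

*Proof.* After a dilation by $4\sqrt k$, it suffices to obtain $\|y^*\|\le2\sqrt k$ and distances at least $16^{-m}\sqrt k/(4m)$.

*Step 1: a family of mappings.* Put $\mu=1/(16k)$ and $a_p=16^{-p}$. Given $\xi_0,\dots,\xi_{m-1}\in\{\pm1\}^k$, let

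$$c_0=0,\qquad c_{p+1}=c_p+a_p\xi_p,\qquad b_0=0,\qquad b_{p+1}=b_p+a_p^2/2,$$

and let $\|y^*-c_m\|_\infty\le a_m$. For $p<m$, block $p$ consists of the $2k$ functions

$$\frac\mu2\|x-c_p\|^2\pm a_p(x-c_{p+1})_l+b_p,\qquad 1\le l\le k,$$

listed in pairs, with the coordinates $l$ in any order. Block $m$ consists of the single function $\frac\mu2\|x-y^*\|^2+b_m$.

List the blocks consecutively as $g_1,\dots,g_n$, and put $\omega_j=a_p^2/8$ when $g_j$ is in block $p$. With $\Gamma=\max_jg_j$ and $\Theta_0=0$, define

$$\Theta_j(x)=\max_{i\le j}\Big(1-\frac{\Gamma(x)-g_i(x)}{\omega_i}\Big)_+,\qquad \theta_j=\Theta_j-\Theta_{j-1}. \tag{17}$$

The weights $\theta_j$ are nonnegative and sum to $1$. They vanish after the first index at which $\Gamma(x)$ is attained. Write $\nabla g_j(x)=\mu x-u_j$, put $\tau=2^{-23}$, and set

$$\Pi(x)=\sum_j\theta_j(x)u_j,\qquad Ux=\frac{x+\tau\Pi(x)}{1+\tau\mu}. \tag{18}$$

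*Step 2: the support of the weights.* Let $\Gamma_p$ be the maximum of block $p$. For $p<m$ put $r_p(x)=\|x-c_{p+1}\|_\infty$. Then

$$\Gamma_{p+1}-\Gamma_p=\frac{a_p^2}2-a_pr_p+\frac\mu2\big(\|x-c_{p+1}\|^2-\|x-c_p\|^2\big)+R_p,$$

where $R_p=a_{p+1}r_{p+1}$ for $p<m-1$, and $R_{m-1}=\frac\mu2(\|x-y^*\|^2-\|x-c_m\|^2)$. Each of the last two terms has modulus at most $a_p(r_p+a_p)/16$. This has two consequences.

(i) If $r_p\ge a_p$, then $\Gamma_{p+1}<\Gamma_p$, and $r_{p+1}\ge15a_{p+1}$ when $p+1<m$. By induction, $\Gamma_{p'}<\Gamma_p$ for all $p'>p$.

(ii) If $r_p\le2a_{p+1}$, then $\Gamma_{p+1}-\Gamma_p\ge\frac{15}{64}a_p^2>a_p^2/8$. So all weights in block $p$ vanish.

At $y^*$, (ii) applies to every $p<m$. Hence $\Pi(y^*)=\mu y^*$ and $Uy^*=y^*$. Also $\|y^*\|\le\sqrt k\sum_pa_p\le2\sqrt k$.

Let $\ell(x)$ be the least $p<m$ with $r_p(x)\ge a_p$, and let $\ell(x)=m$ if there is none. For $p\le\ell(x)-2$ we have $r_p\le r_{p+1}+a_{p+1}<2a_{p+1}$. So (i) and (ii) show that only blocks $\ell(x)-1$ and $\ell(x)$ carry weight at $x$.

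If $\|x-x'\|\le a_m$, the bound on $r_{p+1}$ in (i) gives $|\ell(x)-\ell(x')|\le1$. The weights at $x$ and $x'$ then lie in at most three consecutive blocks $p,p+1,p+2$.

*Step 3: $U$ is a $q_k$-contraction.* By (17), $g_j\le\Gamma-\omega_j(1-\Theta_j)$, with equality when $\theta_j>0$. Therefore $\Delta\theta_j(\Delta\Gamma+\omega_j\Delta\Theta_j-\Delta g_j)\le0$. Summing and using $\sum_j\Delta\theta_j=0$, we get

$$-\langle\Delta\Pi,\Delta x\rangle=\sum_j\Delta\theta_j\Delta g_j\ge\sum_j\omega_j\Delta\theta_j\Delta\Theta_j\ge\frac12\sum_j\omega_j(\Delta\theta_j)^2. \tag{19}$$

The last inequality follows by summation by parts, because $2\Delta\theta_j\Delta\Theta_j=(\Delta\theta_j)^2+(\Delta\Theta_j)^2-(\Delta\Theta_{j-1})^2$ and $\omega_j$ is nonincreasing.

Let $\|\Delta x\|\le a_m$, and take $p$ as at the end of Step 2. In the three relevant blocks, $\omega_j\ge2^{-19}a_p^2$ and

$$u_j=\mu c_p+\mu v_j+\alpha_je_{l(j)},\qquad \|v_j\|_\infty\le2a_p,\qquad |\alpha_j|\le a_p,$$

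where $e_l$ are the coordinate vectors. There are at most $6k$ such indices, and each coordinate occurs at most six times. Hence

$$\|\Delta\Pi\|\le\big(2\mu\sqrt k\sqrt{6k}+\sqrt6\big)a_p\|\Delta\theta\|\le3a_p\|\Delta\theta\|.$$

Now (19) gives $-\langle\Delta\Pi,\Delta x\rangle\ge\frac\tau2\|\Delta\Pi\|^2$, that is, $\|\Delta x+\tau\Delta\Pi\|\le\|\Delta x\|$. Subdividing segments extends this to all pairs of points. Since $\tau\mu=2^{-27}/k$, the claim follows.

*Step 4: answering the rule.* Divide the selections into rounds $p=0,\dots,m-1$ of $k$ points each. Suppose that $x$ is selected in round $p$. Among the coordinates not yet used in this round, choose $l$ maximizing $|(x-c_p)_l|$. Choose $(\xi_p)_l$ so that $(\xi_p)_l(x-c_p)_l\le0$, and append the corresponding pair of functions to the list.

Whatever is chosen later, every unused coordinate $l'$ satisfies

$$|(x-c_{p+1})_{l'}|\le|(x-c_p)_l|+a_p=|(x-c_{p+1})_l|,$$

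and $r_p(x)\ge a_p$. By (i), $\Gamma(x)$ is attained among the functions already listed. These functions therefore determine $Ux$, which we give as the answer.

Finally, consider the $mk$ balls of radius $a_m\sqrt k/(4m)$ around the selected points. Their total volume is at most $k(1.04\,a_m)^k<(2a_m)^k$. Choose $y^*$ in the cube $\|y^*-c_m\|_\infty\le a_m$ outside these balls. $\square$

One additional small eigenvalue accounts for the factor $hd_1$ inside the logarithm in (5).

**Lemma 8.** *Let $\kappa\ge1$, $\alpha>0$, and $D'=\mathrm{diag}(\alpha,\kappa/k,\dots,\kappa/k)$ on $\mathbb R\times\mathbb R^k$. Suppose that a deterministic method uses at most $N$ evaluations and has error at most $\eta<1/2$ for every $V\in\mathcal V(D')$ whose fixed point lies in the unit ball. Then, with $c_\kappa>0$ depending only on $\kappa$,*

$$N\ge c_\kappa k\log\frac1{500\,\eta\sqrt{k\alpha}}. \tag{20}$$

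*Proof.* Put $i=\lceil2^{27}\kappa\rceil$ and $m=\lfloor iN/k\rfloor+1$. Then $q_k^{-2i}\ge1+2\kappa/k$, so $(1+\kappa/k)q_k^{2i}\le1-1/(3k)$.

Running the method on $V_0(u,y)=(u/(1+\alpha),U^iy)$ defines a rule with at most $mk$ evaluations of $U$. Pad it to exactly $mk$ evaluations, and take $U$ and $y^*$ from Theorem 7. Define

$$\chi(y)=\min\Big\{\frac12,\frac{(2^{-8m}-\|y-y^*\|)_+}{\sqrt{3k\alpha}}\Big\},\qquad V_\pm(u,y)=\Big(\frac{u\pm\alpha\chi(y)}{1+\alpha},U^iy\Big).$$

Both mappings belong to $\mathcal V(D')$, because

$$\frac{(\Delta u\pm\alpha\Delta\chi)^2}{1+\alpha}\le(\Delta u)^2+\alpha(\Delta\chi)^2\le(\Delta u)^2+\frac{\|\Delta y\|^2}{3k}.$$

They agree with $V_0$ at all evaluation points, and their fixed points $(\pm\chi(y^*),y^*)$ lie in the unit ball. Hence $\chi(y^*)\le\eta$, that is, $2^{-8m}\le\eta\sqrt{3k\alpha}$. Since $m\le iN/k+1$ and $256\sqrt3<500$, (20) follows. $\square$

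To count orbits, we need semigroups whose orbits reveal no more than single values of a given mapping.

**Theorem 9.** *Let $n\ge1$ and $\lambda,\eta>0$. There are a number $v_0$ and a compact convex set $C\subset\mathbb R^n\times\mathbb R^n\times\mathbb R$, containing the unit ball and invariant under $(p,q,z)\mapsto(p,0,0)$, with the following property. To every nonexpansive $U:\mathbb R^n\to\mathbb R^n$ with $\|U0\|\le3$ there corresponds a nonexpansive semigroup on $C$ with exactly one common fixed point, such that*

*(a) the whole orbit of any $x\in C$ is determined by $x$ and the value of $U$ at one point, which depends only on $x$;*

*(b) $\big\|\lambda^{-1}\int_0^\lambda T(\tau)x\,d\tau-(Up,0,v_0)\big\|\le\eta$ whenever $x=(p,q,z)$ and $\|x\|\le1$.*

*Proof.* By rescaling time, we may take $\lambda$ as large as we wish. All choices below are independent of $U$.

Fix $\zeta\in(0,\pi/4)$ and smooth nondecreasing functions $\psi,\vartheta$ on $\mathbb R$. Let $\psi$ equal $\zeta$ on $(-\infty,1]$ and $\pi/2-\zeta$ on $[2,\infty)$. Let $\vartheta$ equal $0$ on $(-\infty,2]$ and $\pi/2$ on $[3,\infty)$. For $w=(p,q)$ define

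$$X(\nu,w)=\psi'(\nu)\Big(-p\tan\psi,\ -q\cot\psi+2\cos\psi\;U\Big(\frac p{\cos\psi}\Big)\Big)+\vartheta'(\nu)(q,-p). \tag{21}$$

At each fixed time,

$$\langle\Delta X,\Delta w\rangle\le\psi'\big(-\tan\psi\,\|\Delta p\|^2-\cot\psi\,\|\Delta q\|^2+2\|\Delta p\|\|\Delta q\|\big)\le0.$$

Along a solution of $w'=X(\nu,w)$, differentiation shows that $y=p/\cos\psi$ and $q\sin\psi-\sin^2\psi\;Uy$ are constant for $\nu\le2$. For $\nu\ge2$ the motion is a rotation that does not involve $U$. So one value of $U$ determines each forward solution.

A solution starting from $(p,q)$ at a time $\nu\le1$ equals, for all $\nu\ge3$,

$$\Big(q\tan\zeta+\frac{\cos2\zeta}{\cos\zeta}\,U\Big(\frac p{\cos\zeta}\Big),\ -p\tan\zeta\Big). \tag{22}$$

Choose $\zeta$ so small that (22) is within $\eta/4$ of $(Up,0)$ for $\|w\|\le1$.

Next we make the equation autonomous. For $0<\mu\le1$ put

$$X_\mu(\nu,w)=-\mu w+e^{-\mu\nu}X(\nu,e^{\mu\nu}w).$$

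Its solutions are $e^{-\mu\nu}$ times those of $X$. We have $\langle\Delta X_\mu,\Delta w\rangle\le-\mu\|\Delta w\|^2$ and $\|X_\mu(\nu,0)\|\le6\psi'(\nu)$. Hence the ball of radius $R=1+6\max\psi'/\mu$ is forward invariant.

For $v\ge2$, consider on $C=\{\|w\|\le R\}\times[-v,v]$ the system

$$w'=X_\mu(\nu(z),w),\qquad z'=v-z,\qquad \nu(z)=-\log(1-z/v), \tag{23}$$

where $X_\mu(\infty,w)=-\mu w$. Since $\nu(z(\tau))=\nu(z(0))+\tau$, property (a) holds. The only equilibrium is $(0,0,v)$.

On the ball of radius $R$, the field $X_\mu$ is Lipschitz in $\nu$, uniformly in $U$, and it equals $-\mu w$ outside $[1,3]$. Where $\nu(z)\le3$ we have $\nu'(z)\le e^3/v$. So the first right-hand side in (23) is $(L/v)$-Lipschitz in $z$, with $L$ independent of $U$ and $v$. Any two solutions therefore satisfy

$$\frac12\frac d{d\tau}\big(\|\Delta w\|^2+|\Delta z|^2\big)\le-\mu\|\Delta w\|^2+\frac Lv\|\Delta w\||\Delta z|-|\Delta z|^2\le0,$$

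provided that $v\ge L/(2\sqrt\mu)$. Then (23) defines a nonexpansive semigroup.

It remains to choose the parameters. For $\|x\|\le1$ we have $|\nu(z)|\le1$ initially, and $\|w(\tau)\|\le1+3\pi$ at all times. First take $\lambda\ge\max\{4,4/\eta\}$ so large that the times $\tau\le4$ contribute at most $\eta/4$ to the mean of $\|w(\tau)-(Up,0)\|$. Then take $\mu$ so small that, by (22), this norm is at most $\eta/2$ for $4\le\tau\le\lambda$. These choices are uniform in $v\ge2$, so $v$ can be chosen last.

The mean of $z(\tau)$ differs from $v_0=v-v(1-e^{-\lambda})/\lambda$ by at most $1/\lambda$. This proves (b). $\square$

We can now determine both costs in Problem 1.

**Theorem 10.** *In the setting of Problem 1, assume that $\dim H\ge5$. There are an absolute constant $c_2$ and a constant $c_1>0$, depending only on an upper bound for $\|A\|$, such that*

$$c_1\mathcal N(D_t,\varepsilon)\le N_S\le c_2\mathcal N(D_t,\varepsilon). \tag{24}$$

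*If $s,t>0$, then also*

$$c_1\mathcal N(sD_t,\varepsilon)\le N_T\le c_2\mathcal N(sD_t,\varepsilon), \tag{25}$$

*and the upper bound in (25) is attained by a method that uses only $P_C$ and values of $W_{s,t}$.*

*Proof.* The upper bounds follow from (9), (10), and Theorem 6.

For the lower bounds, let $D=D_t$ in the case of $N_S$ and $D=sD_t$ in the case of $N_T$. Let $\Lambda\ge\|A\|$, so that $\|D\|\le\Lambda$. Take $k$ and $E$ from Lemma 4(b), and put

$$\kappa=40\Lambda^2,\qquad D'=\kappa\,\mathrm{diag}(d_1(D),1/k,\dots,1/k).$$

Define $M=I+(I-X)^{-1}Y$ on $E$, where

$$(X,Y)=\big(t(B_E-\gamma\rho I),\,D_E\big)\ \text{ for }N_S,\qquad (X,Y)=\Big(\frac{s(A_E-I)}{1-s},\,\frac{D_E}{1-s}\Big)\ \text{ for }N_T.$$

In both cases (7) gives $0\le X\le\frac12I$, $X\le Y\le2D_E$, and $\|Y\|\le\Lambda$. Using $(I-X)^{-1}=I+X(I-X)^{-1}$, we obtain

$$
\begin{aligned}
\|Mw\|^2&\le\|w\|^2+2\|w\|_Y^2+4\|Xw\|\|Yw\|+4\|Yw\|^2\\
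&\le\|w\|^2+10\Lambda\|w\|_Y^2\le\|w\|^2+\|w\|_{D'}^2.
\end{aligned}
$$

Thus $U=MV$ is nonexpansive for every $V\in\mathcal V(D')$. Let $p$ be the fixed point of $V$, so that $Up=Mp$.

*Instances for $N_S$.* Assume $\|p\|\le1$. Let $C$ be the centered ball of radius $1+\|M\|$ in $E$, and take $T(\nu)=I$, $S=P_CU$, and $f=\rho S$. Since $F=C$ is compact and convex, $\Omega\ne\emptyset$. We have $Sp=Mp$ and

$$P_E(Ap-G_tp)=A_Ep-(I-X)Mp=0.$$

Hence $x_{s,t}=p$, both for $s>0$ and for $s=0$. Each evaluation requires one value of $V$. In this case put $J=I$.

*Instances for $N_T$.* Choose a subspace $E_1\supset E$ of dimension $2k+3$, and identify it with $E\times E\times\mathbb R$, with $E$ as the first factor. Define $J:E\to E_1$ by

$$Jw=P_{E_1}\big[(I-sA)Mw+s(I-tB+t\gamma\rho I)w\big].$$

Here $(I-sA_E)M=(1-s)I+st(B_E-\gamma\rho I)$, so $P_EJ=I$. Also $\|Y\|\le1/2$ by (7), so $\|M\|\le2$. It follows that

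$$\|w\|\le\|Jw\|\le3\|w\|. \tag{26}$$

Fix $\eta_0\in(0,1)$ with $\varepsilon+\eta_0\le\sqrt\varepsilon\,(1-\eta_0)$, and assume $\|Jp\|\le1-\eta_0$. Then $\|U0\|\le\|Mp\|+\|p\|\le3$. Apply Theorem 9 with $n=k+1$ and $\lambda=\lambda_s$, and put

$$S=P_E,\qquad f(x)=\rho P_Ex-(st\gamma)^{-1}(I-sA)(0,0,v_0).$$

The data $C,S,f$ do not depend on $V$, and each orbit requires one value of $V$. Since $F$ is a singleton, $\Omega\ne\emptyset$.

We have $Jp\in C$ and $P_C=P_CP_{E_1}$, so Theorem 9(b) gives $\|W_{s,t}Jp-Jp\|\le\eta$. The contraction constant of $W_{s,t}$ given by (9) does not depend on $\eta$ or $V$. We may therefore choose $\eta$ so that $\|x_{s,t}-Jp\|\le\eta_0$. In particular $\|x_{s,t}\|\le1$.

*Conclusion.* In either case, suppose that a method solves Problem 1 with $N$ evaluations. Run it on the instances just constructed, and project its output orthogonally onto $J(E)$. With $N$ values of $V$, this reduces a known bound on the distance to $p$, measured in the norm $\|J\cdot\|$, by the factor $\sqrt\varepsilon$.

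The class $\mathcal V(D')$ is invariant under translations and dilations, so the procedure can be repeated. By (26), $j$ repetitions give error at most $3\varepsilon^{j/2}$ whenever $\|p\|\le1$. Let $j$ be the least integer with $2^{(j-1)/2}\ge1500\sqrt\kappa$. Lemma 8, with $\alpha=\kappa d_1(D)$, yields

$$jN\ge c_\kappa k\log\frac1{1500\,\varepsilon^{j/2}\sqrt{\kappa kd_1(D)}}\ge\frac{c_\kappa k}2\log\frac1{\varepsilon kd_1(D)}\ge\frac{c_\kappa}{12}\,\mathcal N(D,\varepsilon).$$

Both $j$ and $c_\kappa$ depend only on $\Lambda$. $\square$

**Corollary 11.** *Under the assumptions of Theorem 10, let $s>0$ and $0<t\le1$, and suppose that the spectrum of $A$ has minimum $1$. Up to factors depending only on $A$, $B$, and $\gamma\rho$, the costs are as follows.*

| Case | $N_T$ | $N_S$ |
|---|---|---|
| $1$ is in the essential spectrum of $A$ | $\frac1{st}\log\frac1\varepsilon$ | $\frac1t\log\frac1\varepsilon$ |
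| $\dim H=\infty$ and $1$ is an isolated eigenvalue of finite multiplicity | $\frac1s\log\frac1{\varepsilon t}$ | $\log\frac1{\varepsilon t}$ |
| $\dim H<\infty$ | $\log\frac1{\varepsilon st}$ | $\log\frac1{\varepsilon t}$ |

*In particular, the order $(st)^{-1}\log(1/\varepsilon)$ given by Banach's iteration is optimal in the first case and only there.*

*Proof.* Let $a_k=\inf_{\dim E=k}\|(A-I)_E\|$. By (1) and (3), $d_k(D_t)\asymp a_k+t$ and $d_k(sD_t)\asymp s(a_k+t)$.

In the first case all $a_k$ vanish, so $h(D_t)\asymp1/t$ and $h(sD_t)\asymp1/(st)$. In the second case $a_1=0$ and $a_k\asymp1$ beyond the multiplicity of the eigenvalue, so $h(D_t)\asymp1$ and $h(sD_t)\asymp1/s$. In the third case both indices lie between $1$ and $\dim H$. Now apply Theorem 10. $\square$

**Corollary 12.** *Let $n\ge5$, $1/2\le q<1$, $0<\varepsilon\le1/2$, and $h=\min\{n,q/(1-q)\}$. Consider the $q$-contractions of $\mathbb R^n$ whose fixed points lie in the unit ball. Up to absolute factors, the least worst-case number of evaluations with which a deterministic method can locate the fixed point within $\varepsilon$ is*

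$$h\log\frac q{\varepsilon h(1-q)}.$$

*Proof.* Put $D=(q^{-1}-1)I$. Every $q$-contraction belongs to $\mathcal V(D)$, so Theorem 6 gives the upper bound.

For the lower bound, use (24) with $A=q^{-1}I$ and $s=t=0$. Then $x_{0,0}$ is the fixed point of the $q$-contraction $x\mapsto P_F(qSP_Cx)$, and each value of this mapping costs one value of $S$. $\square$

**Remark 13.** The results count evaluations and do not bound arithmetic work. We do not claim that one method attains (24) and (25) simultaneously, or that the lower bounds hold for randomized methods. The only size restriction on an instance is $\|x_{s,t}\|\le1$; in the instances used for (25), the set $C$ and the vector $f(0)$ are large. When $\tilde\lambda=1$, the bounds concern the points $x_{s,t}$ and $x_t$ and give no rate for their convergence to $x^*$.
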